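# The Minimax Value Discrepancy of Imitation Learning with General Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning has a value discrepancy quadratic in the effective horizon $H=1/(1-\gamma)$, and imitators that use the environment, such as GAIL, are expected to make it linear. We determine what is achievable when the only assumption is on the policy class. With known transitions, $m$ expert state-action pairs, two actions and deterministic classes of VC dimension $d$, the minimax value discrepancy is, up to universal constants,
$$\min\big\{H,\ z,\ z^{2/3}+\sqrt{z\log H}\big\},\qquad z=dH^2/m .$$
In the main range of sample sizes, the exponent of the horizon is therefore $4/3$. We also classify individual policy classes. At a fixed relative accuracy, every nontrivial deterministic class needs $\Theta(1)$, $\Theta(\log H)$, $\Theta(\sqrt H)$ or infinitely many samples, according to whether its cardinality, Littlestone dimension and VC dimension are finite. Without the environment, the first three cases all need $\Theta(H)$. The upper bound comes from a new algorithm that repeatedly shrinks a cap on the expert's state distribution. It extends to stochastic experts, misspecified classes and subsampled trajectories.

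## 1 Introduction

An imitator's mistakes change the states it visits later, so small errors can compound. A basic question in imitation learning is how much of this compounding is removed by access to the environment.

Xu, Li and Yu (2019) studied this question for discounted problems with $m$ samples from the expert's state-action distribution. Their bound on the value discrepancy of behavioral cloning (BC) is proportional to $H^2$. Their bound for generative adversarial imitation learning (GAIL; Ho and Ermon, 2016) is proportional to $H$. However, the second bound contains the complexity of the discriminators and a coefficient measuring how well they represent density ratios. Both quantities can depend on the horizon. They can be eliminated for a finite policy class $\Pi$, at the price of $\log|\Pi|$ (Agarwal et al., 2022). This does not cover infinite classes such as linear policies and neural networks, for which the BC bound does hold.

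We settle the comparison under the assumption that BC uses: the expert belongs to a class of dimension $d$.

* **The minimax rate (Theorem 6.1).** We find it up to universal constants, for all $d$, $H$, $m$ and numbers of actions. For two actions and $d\sqrt H\le m\le dH^2/\log^3H$, it is $H^{4/3}(d/m)^{2/3}$.
* **A classification of policy classes (Theorem 6.2).** At fixed relative accuracy, the environment saves a factor of order at least $\sqrt H$ in samples for every nontrivial learnable class. It removes the horizon up to a logarithm exactly when the Littlestone dimension is finite.
* **Stochastic and misspecified experts (Theorem 5.1 and Corollary 5.1).** For a stochastic expert in the class, $\tilde O(dH^2/\varepsilon^2)$ samples give value discrepancy $\varepsilon\le1$. No assumption on discriminators is needed.
* **Subsampled trajectories (Theorem 7.1).** Up to logarithms, we find the rate for every level of subsampling between single pairs and about $H$ frames per trajectory.

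**Table 1.** Value discrepancy from $m$ state-action pairs of a deterministic expert with two actions.

| Method | Uses environment | Assumption | Value discrepancy |
|---|---|---|---|
| BC | no | VC dimension $d$ | $O(z)$, where $z=dH^2/m$ |
| GAIL (Xu et al., 2019) | yes | compatible discriminators | $H\times$ discriminator-dependent terms |
| Distribution matching (Agarwal et al., 2022) | yes | finite class | $O(H\sqrt{\log\lvert\Pi\rvert/m})$ |
| This paper | yes | VC dimension $d$ | $\Theta(\min\{H,z,z^{2/3}+\sqrt{z\log H}\})$ |

The results are statistical. They count expert data, and the algorithm is not claimed to be computationally efficient.

Sections 2 and 3 give the setting and earlier work. Section 4 develops a discrepancy analysis for capped state distributions, and Section 5 turns it into an algorithm. Section 6 proves the matching lower bounds and the classification. Section 7 treats subsampled trajectories.

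## 2 Background

### 2.1 Preliminaries

**Markov decision process.** An environment has a finite state space $S$ of arbitrary size, a finite action set $A$ with $|A|\ge2$, transitions $P$ and an initial distribution $\mu_0$. We assume $H=1/(1-\gamma)\ge2$. Measures on $S$ are row vectors, and $P_\pi$ is the state transition matrix of a policy $\pi$. Its state and state-action distributions are
$$\mu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_0P_\pi^t,\qquad \rho_\pi(s,a)=\mu_\pi(s)\pi(a|s).$$
For a reward $r:S\times A\to[0,1]$, the value is $V^\pi=H\,\mathbb E_{\rho_\pi}[r]$. Hence
$$|V^\pi-V^{\pi'}|\le H\,D_{\rm TV}(\rho_\pi,\rho_{\pi'}).\tag{1}$$

**Policy classes.** A class $\Pi$ consists of maps from an observation space $\mathcal X$ to distributions on $A$. Each environment has a known map $\phi:S\to\mathcal X$, and $\pi(a|s)$ means $\pi(a|\phi(s))$. This lets one class act in many environments.

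Let $\dim\Pi$ be the pseudo-dimension of the functions $(x,a)\mapsto\pi(a|x)$. For a deterministic class, this is the VC dimension of the graphs of its policies. With two actions it is the usual VC dimension.

The *Littlestone dimension* of a deterministic class is the supremum of the depths of complete binary trees of the following kind. Internal nodes carry observations, the two edges leaving a node carry distinct actions, and every root-to-leaf path agrees with some policy in the class.

**Imitation learning.** The learner knows $\Pi$ and the environment, but not $r$. It receives $m$ independent pairs from $\rho_{\pi_E}$ and outputs any policy $\hat\pi$. The minimax value discrepancy is
$$\mathcal E(\Pi,H,m)=\inf_{\text{learner}}\ \sup_{\text{environment},\ r,\ \pi_E\in\Pi}\mathbb E\,|V^{\hat\pi}-V^{\pi_E}| .$$
Our upper bounds go through (1), so they hold for all rewards simultaneously. In our lower bounds the expert is optimal, so they also apply to the expected suboptimality.

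Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise. Throughout, $d\ge1$ is an integer.

### 2.2 Behavioral Cloning

Lemma 4.2 of Xu et al. (2019) states that
$$D_{\rm TV}(\rho_\pi,\rho_{\pi_E})\le H\,\mathbb E_{s\sim\mu_{\pi_E}}D_{\rm TV}\big(\pi(\cdot|s),\pi_E(\cdot|s)\big).\tag{2}$$

For a binary class of VC dimension $d$, a majority vote of arbitrary consistent hypotheses, fitted on a fixed system of subsamples, has expected error $O(d/m)$ (Hanneke, 2016). If $\Pi$ is deterministic with $\dim\Pi\le d$, the error indicators $s\mapsto\mathbf 1\{\pi(s)\ne\pi_E(s)\}$ have VC dimension at most $d$. A plurality vote of policies is correct wherever most of these indicators vanish. So (1) and (2) give
$$\mathcal E(\Pi,H,m)\lesssim dH^2/m,\tag{3}$$
without any use of the transitions.

### 2.3 Adversary-based Imitation Learning

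Given a finite set $\Pi_0$ of policies, take as discriminators the indicators of the sets $\{\rho_\pi>\rho_{\pi'}\}$ for $\pi,\pi'\in\Pi_0$. Choose $\hat\pi\in\Pi_0$ to minimize the largest absolute difference between a discriminator's mean under $\rho_{\hat\pi}$ and its empirical mean. This is the minimum distance estimate of Yatracos (1985).

**Lemma 2.1** (Devroye and Lugosi, 2001, Chapter 6)**.** *Given $n$ independent samples from any distribution $q$,*
$$\mathbb E\,D_{\rm TV}(\rho_{\hat\pi},q)\le3\min_{\pi\in\Pi_0}D_{\rm TV}(\rho_\pi,q)+2\sqrt{\log(2|\Pi_0|)/n}.$$

The difficulty is to find a small $\Pi_0$. Even a class of dimension one can produce $e^{\Omega(H)}$ well-separated state-action distributions.

## 3 Related Work

Quadratic compounding for BC goes back to Ross and Bagnell (2010). For tabular problems with complete trajectories, Rajaraman et al. (2020, 2021) showed that known transitions improve $H^2$ to $H^{3/2}$. Swamy et al. (2022) extended their method to function approximation under further assumptions. Foster et al. (2024) showed that, given $N$ complete trajectories of a deterministic expert, BC attains $H\log|\Pi|/N$, and that interaction does not improve the horizon dependence in the worst case. Other analyses restrict rewards or value functions (Abbeel and Ng, 2004; Viano et al., 2026). The closest result in our sampling model is the finite-class bound of Agarwal et al. (2022), which follows from Lemma 2.1.

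Autoregressive learning raises related questions. Joshi et al. (2025a) showed that learning from the last of $T$ tokens can need order $dT$ samples, and that a finite Littlestone dimension makes the dependence on $T$ logarithmic. Hanneke et al. (2026) showed that essentially every growth rate between constant and linear occurs in that model, while observing all tokens removes the dependence on $T$. In our problem the dynamics are arbitrary and the observed time is random, and only four behaviors remain. Our upper bound for Littlestone classes follows the counting idea of Joshi et al. (2025a).

Two further ingredients have precedents. Smoothed online learning uses domination by a reference measure to replace the Littlestone dimension with the VC dimension (Haghtalab et al., 2021). Here no such measure is given, and it has to be learned. Lemma 4.4 is a multiplicative-weights argument in the style of Littlestone (1988) and Joshi et al. (2025b). Its gain at large density ratios parallels the coverage principle of Chen et al. (2025). The new steps are the use of capped distributions, the bridging lemma, and their iteration across scales.

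## 4 Discrepancy Analysis under a Cap

Inequality (2) weighs policy errors by the unknown distribution $\mu_{\pi_E}$. We replace it with a known measure and discard the flow that exceeds this measure.

**Definition 4.1.** A *cap* is a function $\beta:S\to[0,\infty)$. The *capped state distribution* $\mu_\pi^\beta$ is the fixed point of
$$F_{\pi,\beta}(\nu)=\min\{\beta,\ (1-\gamma)\mu_0+\gamma\nu P_\pi\},$$
where the minimum is pointwise. The *lost mass* is $\ell(\pi,\beta)=1-\|\mu^\beta_\pi\|_1$.

The map $F_{\pi,\beta}$ is a monotone $\gamma$-contraction in $\ell_1$ on nonnegative vectors, so the fixed point exists and is unique. Iterating from $\mu_\pi$ shows that $\mu^\beta_\pi\le\mu_\pi$, with equality when $\beta\equiv1$. Iterating from $\nu$ shows that
$$0\le\nu\le F_{\pi,\beta}(\nu)\quad\Longrightarrow\quad\nu\le\mu_\pi^\beta.\tag{4}$$

Write $D_\beta(\pi,\pi')=\sum_s\beta(s)D_{\rm TV}(\pi(\cdot|s),\pi'(\cdot|s))$.

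**Lemma 4.1.** *For all $\pi,\pi'$ and $\beta$,*
$$\|\mu^\beta_\pi-\mu^\beta_{\pi'}\|_1\le2\gamma HD_\beta(\pi,\pi'),\qquad D_{\rm TV}(\rho_\pi,\rho_{\pi'})\le\ell(\pi,\beta)+2HD_\beta(\pi,\pi').$$

*Proof.* Let $\nu=\mu_\pi^\beta$ and $\nu'=\mu_{\pi'}^\beta$. Since $\nu\le\beta$,
$$\|\nu-\nu'\|_1\le\gamma\|\nu P_\pi-\nu'P_{\pi'}\|_1\le2\gamma D_\beta(\pi,\pi')+\gamma\|\nu-\nu'\|_1 .$$
This gives the first claim. Since $\nu\le\mu_\pi$ and $\nu'\le\mu_{\pi'}$, we have pointwise
$$(\rho_\pi-\rho_{\pi'})_+\le(\mu_\pi-\nu)\pi+\nu(\pi-\pi')_++(\nu-\nu')_+\pi' .$$
Sum over $(s,a)$ and use $1+2\gamma H\le2H$. ∎

Thus a cap of small total mass yields a short list of candidate policies.

**Lemma 4.2.** *Suppose $\dim\Pi\le d$, $v\ge\log(30|A|H)$ and $0<\|\beta\|_1\le e^{8v}$. There is a set $\Pi'\subseteq\Pi$ of size at most $e^{10dv}$ such that every $\pi\in\Pi$ has some $\pi'\in\Pi'$ with $2HD_\beta(\pi,\pi')\le e^{-v}$.*

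*Proof.* By Haussler (1995), a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has $\epsilon$-packing number at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ in $L_1(Q)$, for every probability measure $Q$. Let $Q$ be the product of $\beta/\|\beta\|_1$ and the uniform distribution on $A$. Then
$$D_\beta(\pi,\pi')=\tfrac12|A|\,\|\beta\|_1\|\pi-\pi'\|_{L_1(Q)}.$$
Take a maximal packing at scale $\epsilon=e^{-9v}/(|A|H)$. ∎

The next lemma is the central step. Let $W(s,s')=\sum_aP(s'|s,a)$. The rows of $W$ sum to $|A|$, and $P_\pi\le W$ entrywise for every policy. So a measure that dominates a trajectory at one time can be enlarged to dominate it for the next $J$ steps, at a cost of $|A|^J$ in mass. Only long excursions from the dominated region are lost.

**Lemma 4.3 (bridging).** *Fix a policy $\pi$, caps $\beta$ and $\alpha$, a set $B\subseteq S$ and an integer $J\ge1$. Put*
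$$\beta'=(\alpha+\mu_0)\sum_{i=0}^{J-1}W^i,\qquad\delta=\sum_{s\notin B}\big(\mu_\pi^\beta(s)-\alpha(s)\big)_+ .$$
*On a trajectory of $\pi$, let $\tau$ be the first $t\ge J-1$ with $s_{t-J+1},\dots,s_t\in B$, and set $\gamma^\infty=0$. Then*
$$\ell(\pi,\beta')\le\ell(\pi,\beta)+\mathbb E\gamma^\tau+H\delta,\qquad\mathbb E\gamma^\tau\le\frac HJ\,\mu_\pi(B).$$

The proof is in Appendix A. Compared with (2), the mass of the bad set is amplified by $H/J$ instead of $H$.

It remains to find an $\alpha$ for which the bad set is small. We allow several states per sample, for use in Section 7.

**Lemma 4.4.** *Let $\mathcal N$ be a finite family of sub-probability vectors on $S$, and let $v\ge1$ and $n\ge0$. Let $Z_1,\dots,Z_{n+1}$ be i.i.d. subsets of $S$ of size at most $k$, with an arbitrary unknown law. A randomized rule computes from $Z_1,\dots,Z_n$ a sub-probability vector $\bar\nu$ such that, for every $\nu\in\mathcal N$,*
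$$\Pr\big(\exists s\in Z_{n+1}:\ \nu(s)>e^{2v}\bar\nu(s)\big)\le\frac{\log|\mathcal N|}{v(n+1)}+ke^{-v}.$$

*Proof.* Give each member of $\mathcal N$ weight one. In round $i=1,\dots,n+1$, let $\bar\nu_i$ be the weighted average of $\mathcal N$. Then multiply by $e^v$ the weight of every $\nu$ with $\nu(s)>e^{2v}\bar\nu_i(s)$ for some $s\in Z_i$.

By Markov's inequality, these members hold at most a fraction $ke^{-2v}$ of the weight. So the total weight grows by a factor of at most $1+ke^{-v}$ per round. If the weight of $\nu$ is multiplied $N_\nu$ times, then
$$vN_\nu\le\log|\mathcal N|+(n+1)ke^{-v}.$$
Output $\bar\nu_I$ for a uniform $I\in\{1,\dots,n+1\}$. Since $\bar\nu_i$ depends only on $Z_1,\dots,Z_{i-1}$, the probability in the statement equals $\mathbb EN_\nu/(n+1)$. ∎

For the list in Lemma 4.2, $\log|\mathcal N|/v\le10d$. The scale $v$ cancels, so about $d$ samples make progress however large the current cap is.

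## 5 Capped Adversarial Imitation Learning

Assume $\dim\Pi\le d\le m$, and choose a parameter
$$u\ge u_*:=\log(30|A|Hm/d).$$
Set
$$u_j=2^ju,\qquad J_j=\lfloor u_j/\log|A|\rfloor,\qquad n_j=\lfloor(m/4)(2/3)^j\rfloor .$$
Choose $R\ge1$ with $e^{8u_R}\ge|S|$, and let $\beta_R\equiv1$. For $j=R,\dots,1$, the algorithm does the following.

1. Let $\Pi_j$ be given by Lemma 4.2 for $\beta=\beta_j$ and $v=u_j$.
2. Apply Lemma 4.4 to $\mathcal N_j=\{\mu_\pi^{\beta_j}:\pi\in\Pi_j\}$, with $v=u_j$, $k=1$ and the states of $n_j$ fresh samples. Put $\alpha_j=e^{2u_j}\bar\nu$.
3. Put $\beta_{j-1}=(\alpha_j+\mu_0)\sum_{i=0}^{J_j-1}W^i$.

Finally, it takes $\Pi_0$ from Lemma 4.2 for $\beta_0$ and $v=u$. It selects $\hat\pi\in\Pi_0$ by Lemma 2.1 on the remaining samples.

Every use of Lemma 4.2 is valid, because
$$\|\beta_{j-1}\|_1\le(e^{2u_j}+1)|A|^{J_j}\le2e^{3u_j}\le e^{8u_{j-1}} .$$
Also $\sum_jn_j\le m/2$, so at least half of the samples remain for the selection.

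### 5.1 Horizon Dependency

**Theorem 5.1.** *Let $\Pi$ be a class of possibly stochastic policies with $\dim\Pi\le d\le m$. Let the samples come from any distribution $q$ on $S\times A$, and put $\eta=\inf_{\pi\in\Pi}D_{\rm TV}(\rho_\pi,q)$. For every $u\ge u_*$, the output $\hat\pi\in\Pi$ satisfies*
$$\mathbb E\,D_{\rm TV}(\rho_{\hat\pi},q)\le3\eta+\frac{6H\log|A|}{u}\Big(\eta+\frac{120d}m\Big)+13\sqrt{\frac{du}m}.$$

*Proof.* It suffices to fix $\pi^*\in\Pi$ and prove the bound with $\eta=D_{\rm TV}(\rho_{\pi^*},q)$. Write $\ell_j=\ell(\pi^*,\beta_j)$, so that $\ell_R=0$.

Condition on everything before stage $j$. By Lemmas 4.1 and 4.2, some $\nu\in\mathcal N_j$ satisfies $\|\nu-\mu_{\pi^*}^{\beta_j}\|_1\le e^{-u_j}$. This $\nu$ does not depend on the samples of stage $j$. Let $B=\{s:\nu(s)>\alpha_j(s)\}$. Lemma 4.4 gives
$$\mathbb E\,\mu_{\pi^*}(B)\le\eta+\mathbb E\,q(B\times A)\le\eta+\frac{10d}{n_j+1}+e^{-u_j}.$$

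Outside $B$ we have $\nu\le\alpha_j$, so Lemma 4.3 applies with $\delta\le e^{-u_j}$. Since $J_j\ge\max\{1,u_j/(2\log|A|)\}$,
$$\mathbb E[\ell_{j-1}-\ell_j]\le\frac{2H\log|A|}{2^ju}\Big(\eta+\frac{40d}m\Big(\frac32\Big)^j\Big)+2He^{-u_j}.$$
Sum over $j\ge1$, using $\sum2^{-j}\le1$, $\sum(3/4)^j\le3$ and $\sum e^{-u_j}\le e^{-u}$. This gives
$$\mathbb E\ell_0\le\frac{2H\log|A|}u\Big(\eta+\frac{120d}m\Big)+2He^{-u}.$$

By Lemmas 4.1 and 4.2 again,
$$\min_{\pi\in\Pi_0}D_{\rm TV}(\rho_\pi,q)\le\eta+\ell_0+e^{-u}.$$
Now apply Lemma 2.1 with $\log(2|\Pi_0|)\le11du$ and $n\ge m/2$. Its last term is at most $10\sqrt{du/m}$. Finally, $3He^{-u}\le d/m\le\sqrt{du/m}$. ∎

The parameter $u$ interpolates between the two classical methods. For a fixed action set, errors are amplified by about $H/u$, and the final discriminators have log-cardinality about $du$. Small $u$ resembles BC. Taking $u\approx H$ removes the amplification, but puts a factor of $H$ into the complexity of the discriminators.

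The theorem also tolerates inexact transitions. If the learner has a model in which every $\rho_\pi$ is correct to within $d/m$ in total variation, it can run the algorithm in that model with $\eta\le d/m$.

### 5.2 Sample Complexity

**Corollary 5.1.** *For any class of possibly stochastic policies with $\dim\Pi\le d\le m$, and with $z=dH^2/m$,*
$$\mathcal E(\Pi,H,m)\lesssim(z^2\log|A|)^{1/3}+\sqrt{zu_*}.$$

*Proof.* Theorem 5.1 with $\eta=0$, together with (1), gives $\mathcal E\lesssim z\log|A|/u+\sqrt{zu}$. Take $u=\max\{u_*,(z\log^2|A|)^{1/3}\}$. ∎

For $\varepsilon\le1$, value discrepancy $\varepsilon$ is therefore reached with $\tilde O(dH^2/\varepsilon^2)$ samples. This is the dependence on $H$ and $\varepsilon$ that Xu et al. (2019) list for GAIL, now obtained from the policy class alone. For $1\le\varepsilon\le H$, the bound is $\tilde O(dH^2/\varepsilon^{3/2})$. The next section shows that the exponent $3/2$ is necessary.

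## 6 Minimax Value Discrepancy

### 6.1 Horizon Dependency

The lower bound has a simple source. A threshold policy can carry out a binary search, and so extract $K$ bits of its parameter in $K$ steps. Suppose the rest of the trajectory displays just one of these bits. A learner must either catch the search in progress, which takes about $H/K$ samples, or collect the bits separately, which takes about $K$. The two costs meet at $K=\sqrt H$.

A *query tree* is a complete $|A|$-ary tree whose internal nodes carry observations. A deterministic policy walks down the tree by following its own actions.

We say that $\Pi$ has an *$(n,b,K)$-system* if there are $n$ query trees of depth $K$, with leaves labeled by strings in $\{0,1\}^b$, and deterministic policies $\pi_\theta\in\Pi$ for $\theta\in(\{0,1\}^b)^n$, such that:

* the path of $\pi_\theta$ in tree $i$ depends only on $\theta_i$ and ends at a leaf labeled $\theta_i$;
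* all the $\pi_\theta$ take the same action at some observation $x_0$.

We prove the lower bound for a more general kind of data. A *$k$-frame demonstration* shows the state-action pairs of one expert trajectory at $k$ independent times, each with law $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\mathcal E_k$ be the minimax value discrepancy from $m$ independent such demonstrations. Thus $\mathcal E_1=\mathcal E$.

**Lemma 6.1.** *If $\Pi$ has an $(n,b,K)$-system with $1\le K\le H$, then*
$$\mathcal E_k(\Pi,H,m)\ge\frac H{256}\min\Big\{1,\ \frac{nH}{kKm},\ \sqrt{\frac{nb}m}\Big\}.$$

*Proof.* Let $p$ be $1/16$ of the minimum in the statement. The initial state draws $(i,j)\in[n]\times[b]$ uniformly, and all later states remember this pair.

With probability $p$, the run is a *search*. The agent walks down tree $i$, and $\phi$ returns the observation at the current node. At time $K$, it enters the absorbing state $(i,j,y)$, where $y$ is bit $j$ of the label of the leaf reached. Otherwise, the run waits for $K$ steps and enters $(i,j,y)$ with a uniform bit $y$. Waiting and absorbing states have observation $x_0$. This environment does not depend on $\theta$.

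For the expert $\pi_\theta$, give reward one at the states $(i,j,\theta_{ij})$ and zero elsewhere. This expert is optimal. Let $\hat q_{ij}$ be the probability that a search by $\hat\pi$ from $(i,j)$ ends with $y=1$. Since $\gamma^K\ge1/4$,
$$V^{\pi_\theta}-V^{\hat\pi}\ge\frac{Hp}4\cdot\frac1{nb}\sum_{i,j}|\hat q_{ij}-\theta_{ij}|.\tag{5}$$

We use Assouad's method. Enlarge each demonstration to show $(i,j,y)$ and the $k$ times. If one of the times is below $K$, show the whole trajectory too. Let $\theta$ and $\theta'$ differ only in coordinate $(i_0,j_0)$, and let $h^2=\sum(\sqrt{Q_\theta}-\sqrt{Q_{\theta'}})^2$ for the two laws of an enlarged demonstration. There are two contributions.

* Among outcomes with a time below $K$, only searches in tree $i_0$ are affected. They have mass at most $pkK/(nH)$ under each law, so they contribute at most $2pkK/(nH)$.
* Among the other outcomes, only those with $(i,j)=(i_0,j_0)$ are affected. There $y$ is Bernoulli with mean $(1\pm p)/2$. They contribute at most $2(1-\sqrt{1-p^2})/(nb)\le2p^2/(nb)$.

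Hence $mh^2\le1/4$, and the laws of the two datasets are within total variation $\sqrt{mh^2}\le1/2$. It follows that
$$\mathbb E_\theta|\hat q_{i_0j_0}-\theta_{i_0j_0}|+\mathbb E_{\theta'}|\hat q_{i_0j_0}-\theta'_{i_0j_0}|\ge1/2 .$$
Averaging (5) over a uniform $\theta$ gives expected value discrepancy at least $Hp/16$. ∎

**Theorem 6.1.** *For all $d,m\ge1$, $H\ge2$ and $|A|\ge2$, with $z=dH^2/m$,*
$$\sup_{\Pi\text{ deterministic},\ \dim\Pi\le d}\mathcal E(\Pi,H,m)\ \asymp\ \min\Big\{H,\ z,\ (z^2\log|A|)^{1/3}+\sqrt{z\log H}\Big\}.$$

*Proof.* **Upper bound.** The bound $H$ is trivial, and the bound $z$ is (3). These suffice if $m<d$ or $z\le\log|A|$. Otherwise $m/d\le2H^2$, so $u_*\lesssim\log H+\log|A|$. Apply Corollary 5.1, and note that $\sqrt{z\log|A|}\le(z^2\log|A|)^{1/3}$.

**Lower bound.** Let $\lambda=\lfloor\log_2|A|\rfloor$. Identify $\{0,1\}^\lambda$ with a set of actions that includes an action called $0$. Then a string $\theta_i\in\{0,1\}^{K\lambda}$ is a word of $K$ actions.

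The observations are $x_0$ and the pairs $(i,w)$, where $i\in[d]$ and $w$ is a word of fewer than $K$ actions. At $(i,w)$, the policy $\pi_\theta$ plays the next letter of $\theta_i$ if $w$ is a prefix of $\theta_i$. Everywhere else it plays $0$. These policies form a $(d,K\lambda,K)$-system.

This class has dimension at most $d$. Let $[w]$ be the set of words $\theta_i$ extending $w$. The set $\{\theta_i:\pi_\theta(i,w)=a\}$ equals $[wa]$ for $a\ne0$, and is the complement of $[w]\setminus[w0]$ for $a=0$. Any two sets of the forms $[wa]$ and $[w]\setminus[w0]$ are nested or disjoint. So a shattered set contains at most one observation-action pair for each $i$, and none involving $x_0$.

Lemma 6.1 now gives $\mathcal E\gtrsim\min\{H,z/K,\sqrt{zK\lambda}\}$.

* If $z\le\lambda$, take $K=1$ to obtain $\min\{H,z\}$.
* If $1<(z/\lambda)^{1/3}\le H$, take $K=\lfloor(z/\lambda)^{1/3}\rfloor$ to obtain order $\min\{H,(z^2\lambda)^{1/3}\}$.
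* If $(z/\lambda)^{1/3}>H$, take $K=\lfloor H\rfloor$ to obtain order $H$.

These cases prove the theorem unless $H\ge256$ and $1\le z\le\log^3H$. In that range, Appendix B gives a second class of dimension at most $d$ with $\mathcal E\gtrsim\min\{z,\sqrt{z\log H}\}$. The larger of the two lower bounds gives the result. ∎

The exponent $4/3$ already occurs for linear policies. Homogeneous halfspaces in $\mathbb R^{2d}$ contain $d$ independent thresholds and agree at the origin. Binary search therefore gives a $(d,K,K)$-system for every $K$.

The trade-off in Theorem 5.1 is also necessary for corrupted data. Take $k=1$, $n=d$ and $b=K$ in the proof of Lemma 6.1, and replace every sample that falls inside a tree by one fixed pair. This changes the sampling law by at most $pK/H$ and removes the first contribution to $h^2$. So a perturbation of size $\eta$ forces value discrepancy $\gtrsim H\min\{1,\eta H/K,\sqrt{dK/m}\}$.

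### 6.2 Sample Complexity

Theorem 6.1 concerns the hardest class of a given dimension. We now fix the class. Call a deterministic class *nontrivial* if two distinct policies in it agree on some observation. In any other class, one sample identifies the expert.

**Theorem 6.2.** *Let $\Pi$ be a nontrivial deterministic class, and let $\kappa\in(0,1)$. For $1\le m\le H^{2-\kappa}$, the following table gives $\mathcal E(\Pi,H,m)$ up to constants depending only on $\Pi$, $|A|$ and $\kappa$. The last column gives the growth in $H$ of the number of samples needed for $\mathcal E\le\epsilon H$, for any sufficiently small fixed $\epsilon>0$.*

| | Class | $\mathcal E(\Pi,H,m)$ | Samples |
|---|---|---|---|
| (a) | finite | $H/\sqrt m$ | $\Theta(1)$ |
| (b) | infinite, with finite Littlestone dimension | $\min\{H,\ H\sqrt{(\log H)/m}\}$ | $\Theta(\log H)$ |
| (c) | infinite Littlestone dimension, $\dim\Pi<\infty$ | $\min\{H,\ H^{4/3}/m^{2/3}\}$ | $\Theta(\sqrt H)$ |
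| (d) | $\dim\Pi=\infty$ | $H$ | no finite number |

*For a learner with no access to the transitions, the minimax rate in cases (a)–(c) is $\min\{H,H^2/m\}$, and the number of samples is $\Theta(H)$.*

The proof is in Appendix B. In particular, a guarantee of the form $C_\Pi H/\sqrt m$ is possible only for finite classes. A guarantee with additional factors polylogarithmic in $H$ is possible exactly for classes of finite Littlestone dimension.

## 7 Subsampled Trajectories

Adversarial methods are often evaluated on subsampled trajectories, and the comparison with BC is sensitive to this choice (Li et al., 2022). In the $k$-frame model, $G=H/k$ is the typical gap between retained frames.

**Theorem 7.1.** *For $1\le k\le H$ and $G=H/k$, up to factors polylogarithmic in $H$, $m$ and $|A|$,*
$$\sup_{\Pi\text{ deterministic},\ \dim\Pi\le d}\mathcal E_k(\Pi,H,m)=\tilde\Theta\Big(H\min\Big\{1,\ \frac{Gd}m,\ G^{1/3}\Big(\frac dm\Big)^{2/3}\Big\}\Big).$$

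The proof is in Appendix C. At $G=1$, the rate is $Hd/m$ and BC attains it, in agreement with Foster et al. (2024). At $G=H$, it is the rate of Theorem 6.1. In between, a fixed relative accuracy takes $\tilde\Theta(d\sqrt G)$ demonstrations, whereas the BC guarantee requires $\tilde O(dG)$.

## 8 Conclusion

Access to the environment reduces compounding error for every nontrivial policy class of finite dimension, but in general it does not remove it. The minimax value discrepancy has horizon exponent $4/3$ in the main range of sample sizes. The Littlestone dimension decides when the exponent drops to one. It remains open whether these rates can be attained efficiently for natural classes, and how many environment interactions they require.

## Appendices

### A Proof of Results in Section 4

**Proof of Lemma 4.3.** If $\tau<\infty$, the trajectory lies in $B$ at $J$ times no later than $\tau$. Hence $\mu_\pi(B)\ge(1-\gamma)J\,\mathbb E\gamma^\tau$, which is the second claim.

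For the first claim, we represent $\nu=\mu_\pi^\beta$ by a killed trajectory. Let $f=(1-\gamma)\mu_0+\gamma\nu P_\pi$ and $\sigma(s)=\nu(s)/f(s)\in[0,1]$, with $0/0=0$. Run $\pi$, and at each time $t$ toss a fresh coin with success probability $\sigma(s_t)$. Let $E_t$ be the event that the coins at times $0,\dots,t$ all succeed. Then
$$\nu(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,\ E_t),\tag{6}$$
because both sides are fixed points of the contraction $g\mapsto\sigma\cdot((1-\gamma)\mu_0+\gamma gP_\pi)$.

At each time with $s_t\notin B$, use another fresh coin to *reject* the visit with probability $(\nu(s_t)-\alpha(s_t))_+/\nu(s_t)$. Let $\tau'$ be the first time $t$ at which $E_t$ holds and the visit is rejected. By (6),
$$(1-\gamma)\mathbb E\gamma^{\tau'}\le(1-\gamma)\sum_t\gamma^t\Pr(E_t,\text{ rejection at }t)=\delta .$$

Define
$$E'_t=E_t\cap\{t<\min(\tau,\tau')\},\qquad\nu'(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,\ E_t').$$
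Then
$$\|\nu\|_1-\|\nu'\|_1\le\mathbb E\gamma^{\min(\tau,\tau')}\le\mathbb E\gamma^\tau+H\delta.\tag{7}$$
The events $E_t'$ decrease in $t$ and depend only on the history up to time $t$. The Markov property therefore gives $\nu'\le(1-\gamma)\mu_0+\gamma\nu'P_\pi$.

Next we show that $\nu'\le\beta'$. Call a time $t$ *good* if $E_t$ holds, $s_t\notin B$ and the visit is not rejected. By (6),
$$g(s):=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,\ t\text{ is good})\le\alpha(s).$$
If $E'_t$ holds and $t\ge J-1$, then one of the times $t-i$ with $0\le i<J$ has its state outside $B$, because $t<\tau$. That time is good, because $t<\tau'$. A union bound over $i$ and the Markov property give
$$\nu'\le(1-\gamma)\sum_{t<J}\gamma^t\mu_0P_\pi^t+\sum_{i<J}\gamma^igP_\pi^i\le(\mu_0+\alpha)\sum_{i<J}W^i=\beta'.$$

Thus $\nu'\le F_{\pi,\beta'}(\nu')$, and (4) yields $\nu'\le\mu_\pi^{\beta'}$. Together with (7), this proves the lemma. ∎

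### B Proof of Results in Section 6

**The remaining lower bound in Theorem 6.1.** Assume $H\ge256$ and $1\le z\le\log^3H$. Put
$$M=\lfloor\sqrt H\rfloor,\qquad p=\frac{\min\{z,\sqrt{z\log H}\}}{8H}.$$
Then $pM\le1$ and $p\le1/2$. Let $b\ge M$ be a power of two. From a Hadamard code, take a set $\mathcal C\subset\{0,1\}^b$ of $M$ words at pairwise distance exactly $b/2$.

The environment starts at each *gate* $(i,c)\in[d]\times\mathcal C$ with probability $p/d$, and otherwise at a neutral state. After one step it enters an absorbing state. The absorbing states are a *safe* state and the triples $(i,j,y)\in[d]\times[b]\times\{0,1\}$.

* Action $1$ at gate $(i,c)$ leads to the uniform law $U_{i,c}$ on $\{(i,j,c_j):j\in[b]\}$.
* Every other first move leads to the law $U_0$, which puts mass $1/2$ on the safe state and $1/(4db)$ on each triple.

Gates are observed as themselves, and all other states have observation $x_0$. For $\theta\in\mathcal C^d$, the policy $\pi_\theta$ plays $1$ at the gates $(i,\theta_i)$ and $0$ elsewhere. This class is a product of $d$ singleton classes, so its dimension is at most $d$.

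Give reward one at the safe state and at the states $(i,j,\theta_{ij})$, and zero elsewhere. The mean reward is $1$ under $U_{i,\theta_i}$, $3/4$ under $U_0$, and $1/2$ under $U_{i,c}$ for $c\ne\theta_i$. So the expert is optimal. Let $\hat\theta_i$ maximize $\hat\pi(1|i,c)$ over $c$. Then
$$V^{\pi_\theta}-V^{\hat\pi}=\frac{\gamma Hp}{4d}\sum_{i,c}\big|\hat\pi(1|i,c)-\mathbf 1\{c=\theta_i\}\big|\ge\frac{\gamma Hp}{4d}\sum_i\mathbf 1\{\hat\theta_i\ne\theta_i\}.\tag{8}$$

Fix $i$ and the other coordinates of $\theta$. Let $Q_c$ be the law of one sample when $\theta_i=c$. Let $\tilde Q_c$ be this law with the pair $((i,c),1)$ rewritten as $((i,c),0)$, so that $D_{\rm TV}(Q_c,\tilde Q_c)=p/(dH)$. Let $Q$ be the law when the expert plays $0$ at every gate of block $i$.

Identify each absorbing state with its pair with action $0$. Then $\tilde Q_c-Q=(\gamma p/d)(U_{i,c}-U_0)$ and $Q\ge\gamma U_0/2$. Since $\chi^2(U_{i,c}\|U_0)\le4d$, we get $\chi^2(\tilde Q_c\|Q)\le8p^2/d$.

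By Cauchy–Schwarz, $\tilde Q_c^m(\hat\theta_i=c)\le\big(e^{8mp^2/d}\,Q^m(\hat\theta_i=c)\big)^{1/2}$. Averaging over $c$ gives
$$\frac1M\sum_cQ_c^m(\hat\theta_i=c)\le\frac{mp}{dH}+\sqrt{\frac{e^{8mp^2/d}}M}\le\frac18+\sqrt{\frac{H^{1/8}}M}\le\frac12 .$$
For a uniform $\theta$, the expectation of (8) is therefore at least $Hp/16$. ∎

**Proof of Theorem 6.2.** Constants in this proof may depend on $\Pi$, $|A|$ and $\kappa$. Write $\zeta=H^2/m$, so that $H^\kappa\le\zeta\le H^2$.

*Upper bounds.* Case (a) is Lemma 2.1, and case (d) is trivial. Case (c) follows from Theorem 6.1, since $\sqrt{\zeta\log H}\lesssim\zeta^{2/3}$.

In case (b), let $L$ be the Littlestone dimension. There is a deterministic online predictor that makes at most $L$ mistakes on any sequence labeled by a member of $\Pi$ (Littlestone, 1988; Daniely et al., 2015).

Suppose $M\ge2$ policies have state-action distributions at pairwise total variation greater than $2/H$. Let $T=\lceil H\log H\rceil$, so that $\gamma^T\le1/H$. Run all these policies on a common random seed, which fixes the initial state and the successor of each $(t,s,a)$. Any two of them differ in their first $T$ actions with probability greater than $1/H$.

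By a union bound, there are $n=\lceil2H\log M\rceil$ seeds on which the $M$ concatenated action sequences, each of length $nT$, are all distinct. Given the seeds, each observation is a function of the preceding actions. So each sequence is determined by the positions of the online predictor's mistakes and the correct actions at those positions. Hence $M\le(1+nT|A|)^L$, which implies $\log M\lesssim\log H$.

Apply Lemma 2.1 to a maximal such family. Since $1/H\le m^{-1/2}$, this gives the upper bound in (b).

*Lower bounds.* By Lemma 6.1, a $(1,b,K)$-system with $K\le H$ gives $\mathcal E\gtrsim\min\{H,\zeta/K,\sqrt{\zeta b}\}$.

(a) Every nontrivial class has a $(1,1,1)$-system. This gives $\sqrt\zeta$.

(b) If $\zeta<256$, then $H$ is bounded and the preceding bound suffices. Otherwise let $b=\lfloor\frac18\log_2\zeta\rfloor$, so that $b\gtrsim\log H$. Fix any $x_0$. Infinitely many policies take the same action there, and we choose $2^b$ of them. Some list of $K=4^b\le\zeta^{1/4}$ observations distinguishes all the chosen policies. Querying this list gives a $(1,b,K)$-system. The resulting bound is $\min\{H,\zeta^{3/4},\sqrt{\zeta b}\}=\min\{H,\sqrt{\zeta b}\}$.

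(c) Let $K=\lfloor\zeta^{1/3}\rfloor\le H$. Take a Littlestone tree of depth $K+1$, let $x_0$ be its root, and keep one of the root's two subtrees. Complete that subtree arbitrarily to a query tree. This is a $(1,K,K)$-system, and it gives order $\min\{H,\zeta^{2/3}\}$.

(d) Since $A$ is finite, infinite graph dimension implies infinite Natarajan dimension (Ben-David et al., 1995). That is, there are arbitrarily many observations, each with two designated actions, on which $\Pi$ realizes every choice of designated actions. In particular, the Littlestone dimension is infinite, so the four cases are disjoint. Fixing the action at one such observation gives an $(m,1,1)$-system, and Lemma 6.1 gives $H/256$.

*No access to the transitions.* The upper bound is (3). The lower bound is the usual two-point argument, as in Rajaraman et al. (2020). Take two policies that agree at $x_0$ and differ at $x_1$.

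With probability $p=\min\{1,H/(2m)\}$, start at a state with observation $x_1$. Otherwise start at a rewarding absorbing state with observation $x_0$. From the first state, the expert's action leads to the rewarding state, and all other actions lead to an absorbing state with reward zero.

The datasets for the two experts, each in its own environment, are within total variation $mp/H\le1/2$. In one of the two environments, the learner therefore loses at least $\gamma Hp/4\gtrsim\min\{H,H^2/m\}$. ∎

### C Proof of Results in Section 7

**Proof of Theorem 7.1.** If $d>m$, a class of dimension $m$ with an $(m,1,1)$-system shows that the rate is $H$. So assume $d\le m$, and put $\zeta=G^2d/m$.

*Lower bound.* The construction in Theorem 6.1, restricted to two actions, gives a $(d,K,K)$-system of dimension at most $d$. Apply Lemma 6.1 with $K=\max\{1,\lfloor\zeta^{1/3}\rfloor\}\le H$.

*A bound on excursions.* Let $Z$ be the set of states in a fresh demonstration. For a set $B$ and an integer $J$, define $\tau$ on the expert's trajectory as in Lemma 4.3. Given the trajectory, each frame lies in $B$ with probability at least $J\gamma^\tau/H$. So $Z$ meets $B$ with conditional probability at least
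$$\tfrac12\min\{1,J\gamma^\tau/G\}\ge\tfrac12\gamma^\tau\min\{1,J/G\}.$$
Hence
$$\mathbb E\gamma^\tau\le2(1+G/J)\Pr(Z\cap B\ne\emptyset).\tag{9}$$

*The term $Gd/m$.* Let $\hat\pi\in\Pi$ agree with all observed frames, and let $B=\{s:\hat\pi(s)\ne\pi_E(s)\}$. By Sauer's lemma, the events "$\pi$ errs on some frame" have at most $(2mk+1)^d$ patterns on $2m$ demonstrations. The realizable VC bound (Blumer et al., 1989) then gives
$$\mathbb E\Pr(Z\cap B\ne\emptyset)\lesssim d\log(2mk)/m .$$
With $J=1$, the trajectories of $\hat\pi$ and $\pi_E$ can be coupled to agree before time $\tau$. Thus $D_{\rm TV}(\rho_{\hat\pi},\rho_{\pi_E})\le\mathbb E\gamma^\tau$, and (9) bounds the expected total variation by $\tilde O(Gd/m)$. This settles the case $\zeta\le1$.

*The term $G^{1/3}(d/m)^{2/3}$.* Let $\zeta>1$. Run the algorithm of Section 5 with the following changes.

Put $T=\lceil H\log m\rceil+1$ and $R=\lceil\log_2T\rceil+1$. Start from $\beta_R=\mu_0\sum_{i<T}W^i$, whose mass is at most $|A|^T\le e^{8u_R}$. Lemma 4.3 with $\beta\equiv1$, $\alpha=0$, $B=S$ and $J=T$ gives $\ell(\pi_E,\beta_R)\le\gamma^{T-1}\le1/m$.

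At each stage, use $\lfloor m/(2R)\rfloor$ demonstrations, and pass their sets of states to Lemma 4.4. In the proof of Theorem 5.1, take $\pi^*=\pi_E$ and bound $\mathbb E\gamma^\tau$ by (9). The expected increase in lost mass at stage $j$ is then at most
$$2\Big(1+\frac G{J_j}\Big)\Big(\frac{20Rd}m+ke^{-u_j}\Big)+He^{-u_j}.$$
Here $ke^{-u_j}\le He^{-u_j}\le d/m$.

For the final selection, use the frame at the first sampled time of each remaining demonstration. It has law $\rho_{\pi_E}$. Summing over the stages and applying Lemma 2.1 gives
$$\mathbb E\,D_{\rm TV}(\rho_{\hat\pi},\rho_{\pi_E})\lesssim\frac{R^2d}m+\frac{RGd\log|A|}{um}+\sqrt{\frac{du}m}.$$
With $u=u_*+\zeta^{1/3}$, the right side is $\tilde O(G^{1/3}(d/m)^{2/3})$. Inequality (1) completes the proof. ∎
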